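\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\loc}{\mathsf{loc}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Online Correlation Clustering with a Sample:\\ All $\ell_p$-Norms from One Per-Vertex Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davies, Moseley, and Newman showed that an online algorithm for correlation clustering, given a random $\eps$-fraction of the vertices in advance, can be competitive for all $\ell_p$-norms of the disagreement vector at once. Their ratios are $O(\eps^{-6}\log n)$ for $p=\infty$ and $O(\eps^{-8}\log^4 n)$ for finite $p$, with high probability, and $O(\eps^{-6})$ for $p=1$ in expectation. We give a short, self-contained proof of this theorem, using a simpler algorithm. The proof establishes one tail bound on the number of disagreements at a single vertex, and all three guarantees follow from it directly. The ratios also improve, to $O(\eps^{-1}\log n)$ for all $p\in[1,\infty]$ with high probability and $O(\eps^{-1})$ for $p=1$ in expectation. For $p=1$ and $p=\infty$ this matches the known lower bounds.
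\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of \emph{correlation clustering} is a complete graph on $n$ vertices with a sign on every edge, and a solution is a partition of the vertices into clusters. The \emph{disagreements} of a partition are the positive edges that it cuts and the negative edges that it leaves uncut. Counting the disagreements at each vertex gives the \emph{disagreement vector}. Its $\ell_1$-norm measures the total error, and its $\ell_\infty$-norm measures the error at the worst-served vertex.

If vertices arrive in adversarial order and must be clustered irrevocably, the competitive ratio is $\Omega(n)$ \cite{MSS10}. The \emph{online-with-a-sample} (AOS) model avoids this barrier by first showing the algorithm a random $\eps$-fraction of the vertices. The main theorem of Davies, Moseley, and Newman \cite[Theorem 1]{DMN26} is that one clustering, computed in this model, can serve every $\ell_p$-norm. With probability at least $1-1/n$, their clustering is $O(\eps^{-6}\log n)$-competitive for $p=\infty$ and $O(\eps^{-8}\log^4 n)$-competitive for all finite $p$. In expectation, it is $O(\eps^{-6})$-competitive for $p=1$.

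Their proof is long. It extracts four independent subsamples from the sample, estimates a fractional solution, bounds the cost of the estimate, rounds it, and passes the leftover vertices to two versions of the Pivot algorithm. The cost is then analyzed three times, once for each guarantee. This raises a question.

\begin{center}
\emph{Do the three guarantees follow from a single elementary estimate?}
\end{center}

\subsection*{Our Contributions}

We show that they do. The following theorem implies \cite[Theorem 1]{DMN26} item by item.

\begin{theorem}\label{thm:main}
For every $0<\eps<1$, Algorithm \ref{alg:main} computes in the AOS model one clustering with the following competitive ratios.
\begin{enumerate}
\item \textbf{(Worst vertex)} \label{item:inf} $O(\frac1\eps\log n)$ for the $\ell_\infty$-norm, with probability at least $1-1/n$.
\item \textbf{(All norms)} \label{item:all} $O(\frac1\eps\log n)$ for all $\ell_p$-norms with $1\le p<\infty$ simultaneously, on the same event.
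\item \textbf{(Total cost)} \label{item:one} $O(\frac1\eps)$ for the $\ell_1$-norm, in expectation.
\end{enumerate}
\end{theorem}

For $n^{-1/4}\le\eps\le 3/4$, there are lower bounds of $\Omega(\frac1\eps\log n)$ for the $\ell_\infty$-norm \cite[Theorem 2]{DMN26} and $\Omega(\frac1\eps)$ for the $\ell_1$-norm \cite{LMVWZ21}. Items \ref{item:inf} and \ref{item:one} match them. We quote these lower bounds only for comparison.

The estimate behind Theorem \ref{thm:main} does not mention a norm. We associate with each vertex $u$ a number $\loc(u)$, its \emph{local cost}, which depends only on the graph (Definition \ref{def:loc}). In every $\ell_p$-norm, the vector of local costs is at most twice the optimum (Lemma \ref{lem:loc}). Let $\cost(u)$ be the number of disagreements at $u$ in the output of Algorithm \ref{alg:main}.

\begin{theorem}\label{thm:tail}
There is an absolute constant $c$ such that, for every vertex $u$ and every $\lambda\ge1$,
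\[
\PP\Big[\cost(u)>\frac{c\lambda}{\eps}\cdot\loc(u)\Big]\le e^{-\lambda}.
\]
\end{theorem}

A union bound gives items \ref{item:inf} and \ref{item:all}, and integrating over $\lambda$ gives item \ref{item:one}. The only outside result that we use is the Chernoff bound. We have not optimized constants.

\subsection{Related work}\label{sec:related}

\subparagraph*{Prior work offline.}
Correlation clustering is due to Bansal, Blum, and Chawla \cite{BBC04}, and its $\ell_p$-norm version to Puleo and Milenkovic \cite{PM16}. The rounding algorithms of \cite{PM16,CGS17,KMZ19} have per-vertex guarantees relative to a fractional solution. Davies, Moseley, and Newman built fractional solutions from the Jaccard distance between positive neighborhoods, which they call the \emph{correlation metric} \cite{DMN23}, and obtained a simultaneous $O(1)$-approximation for all $\ell_p$-norms \cite{DMN24}. Cao, Li, and Ye \cite{CLY25} simplified that result and extended it to all monotone symmetric norms.

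We also borrow from work that looks for near-cliques directly. Our centers are a version of the \emph{heavy} vertices of Cohen-Addad et al.\ \cite{CLMNPT21}, computed inside the sample; see also the sparse-dense decomposition of Assadi and Wang \cite{AW22}. We bound the size of a cluster by double counting, as in \cite[Lemma 3.4]{CLMNPT21}. Our good vertices are modeled on the $\delta$-good vertices of \cite{BBC04}.

\subparagraph*{Prior work online.}
For the $\ell_1$-norm, the lower bound of Mathieu, Sankur, and Schudy \cite{MSS10} can be avoided with random arrival order \cite{ACN08}, with recourse \cite{CLMP22}, or with metric weights \cite{DMN26b}. Greedy rules that keep every cluster a positive clique were studied by Chrobak, D\"urr, Fabijan, and Nilsson \cite{CDFN20}. Our fallback rule is of this kind.

\subparagraph*{Prior work in the AOS model.}
Kaplan, Naori, and Raz \cite{KNR20} introduced the model, and Hebbar et al.\ \cite{HKLNP26} recently obtained tight bounds in it for covering and facility location. Lattanzi et al.\ \cite{LMVWZ21} proved that Pivot, started on the sample, is $O(1/\eps)$-competitive for the $\ell_1$-norm. The closest work is \cite{DMN26}, and we keep the outline of its algorithm: compare vertices by the Jaccard distance of their sampled neighborhoods, send each vertex to the first nearby center in the sample, and apply a fallback rule if there is none. We change the centers and the fallback rule, and we replace the analysis. To our knowledge, the per-vertex comparison with the local cost is new.

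\subsection{Technical overview}\label{sec:overview}

\paragraph*{A per-vertex budget.}
Suppose that $u$ lies in a cluster $C$ of an optimal solution. We allow $u$ a budget $a$ equal to its own number of disagreements plus the average number over $C$. Averaging within clusters does not increase any $\ell_p$-norm, so these budgets are affordable for every $p$. They take the place of a fractional solution.

\paragraph*{Three cases.}
If $|C|$ is large compared with $a/\eps$ and $\lambda/\eps$, the sample identifies $C$ and the algorithm nearly recovers it. If $C$ is not that large and $a\ge1$, then $u$ can pay for all of its positive edges, and we only need its cluster to be small. If $C$ is not that large and $a<1$, then all but $a|C|$ vertices of $C$, including $u$, have neighborhood exactly $C$, and the algorithm never separates such vertices.

\paragraph*{Why one sample suffices.}
We never show that sampled distances approximate true distances. A vertex has no more disagreements into the sample than it has in total, and this deterministic bound wastes only a factor of $1/\eps$, which we are allowed to lose. The remaining random events concern how many sampled vertices fall in certain fixed sets. Thus no independence between the steps of the algorithm is needed.

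\subsection{Organization}
Section \ref{sec:prelim} defines the model, the distance, and the local cost. Section \ref{sec:alg} gives the algorithm. Section \ref{sec:cost} treats the three cases and proves Theorems \ref{thm:tail} and \ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

The input is a complete signed graph $G$ on a set $V$ of $n\ge2$ vertices. We write $N_v$ for the set consisting of $v$ and its positive neighbors, and $\sd$ for symmetric difference. If $v$ lies in the cluster $C$, then the number of disagreements at $v$ is $|N_v\sd C|$. For $p\in[1,\infty]$, let $\opt_p$ be the minimum $\ell_p$-norm of the disagreement vector over all clusterings.

\subsection{The AOS model}

After $G$ is fixed, each vertex is put in the sample $S$ independently with probability $\eps$, and the algorithm is shown $G[S]$. The other vertices then arrive in adversarial order. Each reveals the signs of its edges to $S$ and to earlier arrivals, and must be given a cluster immediately and permanently. Costs are measured on all of $G$. We use the following standard bound (see, e.g., \cite[Chapter 4]{MU17}).

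\begin{fact}[Chernoff]\label{fact:chernoff}
Let $X$ be a sum of independent $\{0,1\}$-valued random variables. If $\EE[X]\ge\mu$, then $\PP[X\le\mu/2]\le e^{-\mu/8}$. If $\EE[X]\le\mu$, then $\PP[X\ge2\mu]\le e^{-\mu/3}$.
\end{fact}

\subsection{Traces and their distances}

The \emph{trace} of a vertex $v$ is $T_v:=N_v\cap S$. It is known in advance if $v\in S$, and on the arrival of $v$ otherwise. We compare subsets of $V$ by the Jaccard distance
\[
J(X,Y):=\frac{|X\sd Y|}{|X\cup Y|},\qquad J(\emptyset,\emptyset):=0.
\]
This distance satisfies the triangle inequality, by a well-known argument \cite{Bro97,Cha02}: order $V$ uniformly at random, let $h(X)$ be the first element of $X$ (a dummy symbol if $X=\emptyset$), and observe that $J(X,Y)=\PP[h(X)\ne h(Y)]$. Directly from the definition,
\begin{equation}\label{eq:overlap}
J(X,Y)\le\theta\quad\Longrightarrow\quad|X\cap Y|\ge(1-\theta)\,|X\cup Y|.
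\end{equation}

\subsection{Local cost}

The next quantity is used only in the analysis.

\begin{definition}[Local cost]\label{def:loc}
For $u\in V$, let
\[
\loc(u):=\min_{C\subseteq V:\ u\in C}\Big(|N_u\sd C|+\frac1{|C|}\sum_{v\in C}|N_v\sd C|\Big).
\]
\end{definition}

\begin{lemma}\label{lem:loc}
For every $p\in[1,\infty]$, we have $\|\loc\|_p\le2\cdot\opt_p$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:loc}]
Let $y$ be the disagreement vector of an optimal clustering for the $\ell_p$-norm, and let $\bar y(u)$ be the average of $y$ over the cluster of $u$. Taking $C$ to be that cluster shows $\loc(u)\le y(u)+\bar y(u)$. The vector $\bar y$ is the average of $y\circ\pi$ over all permutations $\pi$ of $V$ that map each cluster to itself. Hence $\|\bar y\|_p\le\|y\|_p$, and $\|\loc\|_p\le2\|y\|_p$.
\end{proof}

\section{Algorithm Description}\label{sec:alg}

A sampled vertex is a center if most of its sampled neighbors have nearly the same trace as it does.

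\begin{definition}[Centers]\label{def:center}
For $s\in S$, let $B_s:=\{w\in T_s: J(T_w,T_s)\le\frac18\}$. We call $s$ a \emph{center} if $|B_s|\ge\frac34|T_s|$. A vertex $v\in V$ \emph{matches} a center $s$ if $J(T_v,T_s)\le\frac14$.
\end{definition}

\begin{algorithm}[H]
\caption{Main Algorithm}\label{alg:main}
\begin{algorithmic}
\State Compute the centers from $G[S]$ and fix any order on them
\State Create an empty cluster $A_s$ for each center $s$
\For{each vertex $v$ (first those of $S$ in any order, then the rest as they arrive)}
  \If{$v$ matches some center}
    \State Add $v$ to $A_s$, where $s$ is the first center that $v$ matches
  \ElsIf{some fallback cluster $Q$ satisfies $Q\subseteq N_v$}
    \State Add $v$ to the oldest such $Q$
  \Else
    \State Open a new fallback cluster $\{v\}$
  \EndIf
\EndFor
\State \textbf{Output:} the nonempty clusters $A_s$ and the fallback clusters
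\end{algorithmic}
\end{algorithm}

Each step uses only edges that have been revealed. The algorithm runs in polynomial time, is deterministic given $S$, and does not need to know $\eps$ or $n$. We record two immediate properties.
\begin{itemize}
\item[(P1)] Every fallback cluster is a positive clique at all times.
\item[(P2)] If $v\in A_s$, then $T_v$ contains at least $\frac34$ of $T_s$, by (\ref{eq:overlap}). Moreover $T_s\neq\emptyset$, since $s\in T_s$.
\end{itemize}

\section{Cost of Algorithm \ref{alg:main}}\label{sec:cost}

Fix a vertex $u$ and a number $\lambda\ge1$. Let $a:=\loc(u)$, let $C\ni u$ attain the minimum in Definition \ref{def:loc}, and write $m:=|C|$ and $y(v):=|N_v\sd C|$ for $v\in C$. None of these depends on $S$. By definition,
\begin{equation}\label{eq:budget}
y(u)\le a\qquad\text{and}\qquad\sum_{v\in C}y(v)\le am.
\end{equation}
In particular, at most $am$ positive edges leave $C$. Let $A$ be the cluster of $u$ in the output. Then
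\begin{equation}\label{eq:cost}
\cost(u)=|N_u\sd A|\le y(u)+|C\setminus A|+|A\setminus C|.
\end{equation}

\subsection{Cost when $C$ is large}

\begin{lemma}\label{lem:large}
If $\eps m\ge1024\max\{a,\lambda\}$, then $\cost(u)\le37a/\eps$ with probability at least $1-e^{-\lambda}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:large}]
Call $v\in C$ \emph{good} if $y(v)\le\eps m/32$, and \emph{bad} otherwise. By (\ref{eq:budget}), $u$ is good, and there are at most $32a/\eps\le m/32$ bad vertices. Let $K:=C\cap S$. By Fact \ref{fact:chernoff}, except with probability $e^{-\eps m/8}+e^{-\eps m/96}\le e^{-\lambda}$, we have $|K|\ge\eps m/2$, and $K$ contains at most $\eps m/16\le|K|/8$ bad vertices. Assume that both hold.

Since $T_v\sd K=(N_v\sd C)\cap S$, all good vertices $v$ and $w$ satisfy
\begin{equation}\label{eq:good}
J(T_v,K)\le\frac{y(v)}{|K|}\le\frac1{16},\qquad\text{and hence}\qquad J(T_v,T_w)\le\frac18.
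\end{equation}
Also, by (\ref{eq:overlap}), the number of good vertices in any set $X$ with $J(X,K)\le\theta\le\frac78$ is at least
\begin{equation}\label{eq:fraction}
|X\cap K|-\tfrac18|K|\ \ge\ \big(\tfrac78-\theta\big)|X\cup K|\ \ge\ \big(\tfrac78-\theta\big)|X|.
\end{equation}

\begin{claim}\label{clm:same}
Some good vertex matches a center. If a center $s$ is matched by one good vertex, then it is matched by all good vertices, and $J(T_s,K)\le\frac3{16}$.
\end{claim}

\begin{proof}[Proof of Claim \ref{clm:same}]
Take a good vertex $g\in K$. By (\ref{eq:fraction}) with $\theta=\frac1{16}$, at least $\frac{13}{16}$ of $T_g$ is good, and these vertices lie in $B_g$ by (\ref{eq:good}). So $g$ is a center, and it matches itself.

Now let $s$ be any center matched by a good vertex. Then $J(T_s,K)\le\frac14+\frac1{16}$, so by (\ref{eq:fraction}) at least $\frac9{16}$ of $T_s$ is good. As $B_s$ makes up at least $\frac34$ of $T_s$, it contains a good vertex $w$. Every good $v$ therefore has
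\[
J(T_v,T_s)\le J(T_v,T_w)+J(T_w,T_s)\le\tfrac18+\tfrac18=\tfrac14 .
\]
Likewise, $J(T_s,K)\le J(T_s,T_w)+J(T_w,K)\le\frac18+\frac1{16}$.
\end{proof}

By the claim, all good vertices match the same nonempty set of centers, so they all choose the same center $s$. Thus $A=A_s$ contains every good vertex, and $|C\setminus A|\le32a/\eps$. Each $v\in A$ has $J(T_v,K)\le\frac14+\frac3{16}<\frac12$, so $|N_v\cap C|\ge|K|/2\ge\eps m/4$ by (\ref{eq:overlap}). Since at most $am$ positive edges leave $C$, we get $|A\setminus C|\le4a/\eps$. Now (\ref{eq:cost}) gives $\cost(u)\le a+36a/\eps\le37a/\eps$.
\end{proof}

\subsection{Cost in terms of the degree}

The next bound holds for every vertex. We will use it when $C$ is small and $a\ge1$.

\begin{lemma}\label{lem:degree}
Let $d:=|N_u|$. Then $\cost(u)\le21d+8\lambda/\eps$ with probability at least $1-e^{-\lambda}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:degree}]
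We first show that a neighbor of much larger degree is unlikely to resemble $u$ on the sample. For each $w\in N_u$ with $|N_w|>5d+2\lambda/\eps$, let $F_w$ be the event that $w\in S$ and $|T_w\cap T_u|\ge|T_w\setminus T_u|$. Then
\[
\PP[F_w]\le\EE\Big[\mathbf 1_{\{w\in S\}}\cdot2^{|T_w\cap T_u|-|T_w\setminus T_u|}\Big]
\le2\eps\,(1+\eps)^{d}\,(1-\eps/2)^{4d+2\lambda/\eps}\le2\eps\, e^{-\eps d-\lambda}.
\]
Indeed, the expectation factors over the vertices: $w$ contributes $2\eps$, every other vertex of $N_w\cap N_u$ contributes $1+\eps$, and every vertex of $N_w\setminus N_u$ contributes $1-\eps/2$. There are at most $d$ events $F_w$, and $2\eps d\,e^{-\eps d}\le1$. So with probability at least $1-e^{-\lambda}$ none of them occurs. Assume this.

If $A$ is a fallback cluster, then $A\subseteq N_u$ by (P1), and $\cost(u)\le d$. Otherwise $A=A_s$ for a center $s$. Let $W:=B_s\cap T_u\subseteq T_s$. For every $v\in A$, each of $B_s$, $T_u$, and $T_v$ contains at least $\frac34$ of $T_s$, by Definition \ref{def:center} and (P2). Hence $|W\cap N_v|\ge\frac14|T_s|>0$, and
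\[
\sum_{w\in W}|N_w|\ \ge\ \sum_{v\in A}|W\cap N_v|\ \ge\ \tfrac14|A|\,|W|.
\]
So some $w\in W$ has $|N_w|\ge|A|/4$. This $w$ lies in $N_u\cap S$, and $J(T_w,T_u)\le J(T_w,T_s)+J(T_s,T_u)\le\frac38$, which gives $|T_w\cap T_u|\ge|T_w\setminus T_u|$ by (\ref{eq:overlap}). As none of the events above occurs, $|N_w|\le5d+2\lambda/\eps$. We conclude that $\cost(u)\le d+|A|\le d+4|N_w|\le21d+8\lambda/\eps$.
\end{proof}

\subsection{Cost when the local cost is less than one}

\begin{lemma}\label{lem:twins}
If $a<1$, then $\cost(u)\le2am$ for every sample $S$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:twins}]
Call $v\in C$ a \emph{twin} if $N_v=C$, that is, if $y(v)=0$. The values $y(v)$ are integers, so by (\ref{eq:budget}), $u$ is a twin and at most $am$ vertices of $C$ are not. By (\ref{eq:cost}), it suffices to show that $A$ contains all twins and that $|A\setminus C|\le am$. Twins have equal traces, so either they all join the same cluster $A_s$, or they all join fallback clusters.

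In the first case $A=A_s$ contains all twins. By (P2), the trace of each $v\in A$ meets $T_u\subseteq C$. So each vertex of $A\setminus C$ has a positive edge to $C$, and $|A\setminus C|\le am$.

In the second case, let $Q$ be the cluster that receives the first twin. At that moment every older fallback cluster has a vertex outside $C$, so none of them can ever accept a twin. By (P1), $Q$ stays inside $C$, so it can accept every later twin. Hence all twins join $Q$, and $A=Q\subseteq C$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:tail} and \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
We take $c=22000$. If $\eps m\ge1024\max\{a,\lambda\}$, apply Lemma \ref{lem:large}. Otherwise there are two cases.
\begin{itemize}
\item If $a\ge1$, then $|N_u|\le m+y(u)\le1025\lambda a/\eps$. By Lemma \ref{lem:degree}, with probability at least $1-e^{-\lambda}$ we have $\cost(u)\le(21\cdot1025+8)\lambda a/\eps\le c\lambda a/\eps$.
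\item If $a<1$, then $m\le1024\lambda/\eps$, and Lemma \ref{lem:twins} gives $\cost(u)\le2048\lambda a/\eps$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:tail} with $\lambda=2\ln n$ and take a union bound over the $n$ vertices. With probability at least $1-1/n$, every vertex $u$ has $\cost(u)\le\frac{2c\ln n}{\eps}\loc(u)$. This event does not depend on $p$, and on it Lemma \ref{lem:loc} gives
\[
\|\cost\|_p\le\frac{4c\ln n}{\eps}\cdot\opt_p\qquad\text{for all }p\in[1,\infty].
\]
This proves items \ref{item:inf} and \ref{item:all}. For item \ref{item:one}, integrating the tail bound gives
\[
\EE[\cost(u)]\le\frac{c}{\eps}\,\loc(u)\Big(1+\int_1^\infty e^{-\lambda}\,d\lambda\Big)\le\frac{2c}{\eps}\,\loc(u).
\]
(If $\loc(u)=0$, then $\cost(u)=0$ by Lemma \ref{lem:twins}.) Summing over $u$ and applying Lemma \ref{lem:loc}, we obtain $\EE\|\cost\|_1\le\frac{4c}{\eps}\cdot\opt_1$.
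\end{proof}

\section{Conclusion}

The all-norms theorem of \cite{DMN26} follows from a tail bound at a single vertex, with ratios that match the known lower bounds for $p=1$ and $p=\infty$. The same proof gives three further statements.

First, Lemma \ref{lem:loc} uses only that the norm is monotone and symmetric, so item \ref{item:all} holds for all such norms at once. Second, the events excluded in Lemmas \ref{lem:large} and \ref{lem:degree} depend only on $S$, so the adversary may choose the arrival order after seeing the sample. Third, Theorem \ref{thm:tail} gives $\EE[\cost(u)^p]\le(1+\Gamma(p+1))\,(c\cdot\loc(u)/\eps)^p$, and hence $\EE\|\cost\|_p=O(p/\eps)\cdot\opt_p$ for every finite $p\geq 1$.

The constant $c$ is large, and it would be interesting to know how small it can be made.

\end{document}
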